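\documentclass[twocolumn]{autart}
\usepackage{amssymb,amsmath}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\bc{\mathbf{c}}\def\be{\mathbf{e}}
\def\bg{\mathbf{g}}\def\bh{\mathbf{h}}\def\br{\mathbf{r}}\def\bs{\mathbf{s}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}\def\bo{\mathbf{0}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bD{\mathbf{D}}\def\bE{\mathbf{E}}
\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}\def\bL{\mathbf{L}}
\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}\def\bS{\mathbf{S}}\def\bX{\mathbf{X}}
\def\Lam{\mathbf{\Lambda}}\def\Sig{\mathbf{\Sigma}}
\def\bth{\boldsymbol{\theta}}\def\bxi{\boldsymbol{\xi}}
\def\cI{\mathcal{I}}\def\cK{\mathcal{K}}\def\cM{\mathcal{M}}
\def\cS{\mathcal{S}}\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}\def\cF{\mathcal{F}}
\def\R{\mathbb{R}}\def\ov{\overline}\def\wh{\widehat}\def\wt{\widetilde}
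\def\tr{\operatorname{tr}}\def\dist{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Worst-Case Efficiency Of Reduced-Order Linearly Constrained Filters For Constant Or Slowly Drifting States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A filter of a $P$-dimensional state which must reject $q$ constant nuisance parameters can be realized as a linearly constrained Kalman filter (LCKF), of order $P$, or as an augmented Kalman filter, of order $P+q$. We study the orders $m$ in between, for real Gaussian models with periodic measurement matrices and for all continuous filters, linear or not, which meet the constraints exactly. For a constant state, the worst-case asymptotic efficiency is exactly $\min\{1,(m-P)/P\}$. For a random walk, in the limit of slow drift and for $q\geq 3P$, it is $0$ up to $m=2P$ and exactly $\min\{1,\sqrt{(m-2P)/P}\}$ beyond. Thus, in these two regimes, orders $2P$ and $3P$ remove the whole loss of the LCKF however many constraints are imposed, and for $q\geq3P$ no smaller order does so on every model. The bounds are attained by linear filters.
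\end{abstract}

\end{frontmatter}

\section{Introduction}

We deal with the linear discrete state-space models
\begin{subequations}\label{model}
\begin{align}
\x_k&=\x_{k-1}+\bw_{k-1},\\
\y_k&=\bH_k\x_k+\bG_k\bb+\bv_k,
\end{align}
\end{subequations}
where $\x_k\in\R^P$ is the state of interest and $\bb\in\R^q$ gathers unknown constants, such as sensor biases or interference amplitudes. A linear filter $\wt\x_k=\sum_{j=1}^k\bL_{k,j}\y_j$ is distortionless and insensitive to $\bb$ iff:
\begin{equation}\label{LC}
\sum_{j=1}^k\bL_{k,j}\bH_j=\bI,\qquad\sum_{j=1}^k\bL_{k,j}\bG_j=\bo.
\end{equation}
For a constant state, these are the usual constraints of the linearly constrained minimum variance estimator (LCMVE), which include null and derivative constraints \cite[\S 6.7]{VT}.

Chaumette and Vincent \cite{CV} identified the linear constraints under which the minimum mean squared error (MSE) filter retains the predictor/corrector format, and obtained the linearly constrained Kalman filter (LCKF). It is related to unknown-input and gain-constrained filters \cite{Kit,Tei}, and was applied to general mismatched models in \cite{VV}. The LCKF stores only $P$ data-dependent numbers. However, it secures (\ref{LC}) by nulling each $\bG_k$ separately, so that it spends degrees of freedom at every step and must discard every scalar measurement with $\bG_k\neq\bo$. At the other end, the minimum MSE under (\ref{LC}) is reached by appending $\bb$ to the state, or by a two-stage filter \cite{Fri}, with $P+q$ stored numbers.

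Less is known in between. Reduced-order Kalman filtering \cite{BH,CKB} supplies optimality conditions for linear filters of prescribed order. Realization theory gives the order needed to reproduce a given linear map \cite{DV,ZGL}, and error bounds are available for the approximation of particular kernels by time-invariant linear recursions \cite{FOB,Song}. Memory lower bounds for streaming regression \cite{SSV} count bits and rely on the regressors being unknown in advance, whereas Kalman gains can be precomputed. To our knowledge, the MSE which can be guaranteed under (\ref{LC}) at an intermediate order has not been determined, even for linear filters.

Our purpose is to find how far the LCKF can be improved with a given amount of additional memory. We assume Gaussian noises and periodic $(\bH_k,\bG_k)$, and we allow all continuous, possibly nonlinear and time-varying, filters of order $m$ which are exactly distortionless and insensitive to $\bb$. Let $\mu$ be the amplitude of the state noise. Let $e_m(\cM,\mu)$ be the best asymptotic efficiency of such a filter on the model $\cM$, relative to the minimum MSE under (\ref{LC}). For a constant state and $P\leq m<P+q$, we prove that:
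\begin{equation}\label{main1}
\inf_{\cM}e_m(\cM,0)=\min\Big\{1,\frac{m-P}{P}\Big\}.
\end{equation}
For a slowly drifting state, $q\geq3P$ and $m\geq P$, we prove that:
\begin{equation}\label{main2}
\inf_{\cM}\liminf_{\mu\to0^+}e_m(\cM,\mu)=\min\bigg\{1,\sqrt{\frac{(m-2P)_+}{P}}\bigg\}.
\end{equation}
Neither value depends on $q$. The filters which attain them update a few coordinates at a time, an idea familiar from partial-update adaptive filters \cite{Dou}. The main work is to show that nothing does better. We first prove that a continuous filter of limited order is dominated by linear filters subject to additional constraints. We then build regressors, square waves against a polynomial trend, for which each spare register is worth only one coordinate of the state.

Section 2 specifies the models and the filters, and Section 3 collects the facts needed on linear filters. The two tools just mentioned are established in Section 4. Sections 5 and 6 derive (\ref{main1}) and (\ref{main2}), respectively. Two elementary examples are given in Section 7.

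\section{Notations and signal model}

All quantities are real. Vectors and matrices are in boldface, and $\ov\bA_k$ stacks $\bA_1,\ldots,\bA_k$ vertically. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The $\be_i$ are the canonical basis vectors, $t_+=\max\{t,0\}$, and $\langle\cdot\rangle$ is the arithmetic mean of a finite sequence.

In (\ref{model}), $\x_1$ and $\bb$ are deterministic and unknown. The noises $\bw_k\sim\mathcal N(\bo,\mu^2\bQ)$ and $\bv_k\sim\mathcal N(\bo,\bI)$ are all independent, with $\bQ\succ\bo$ and $\mu\geq0$ (the measurements have been whitened). We set $\Lam_k=[\ov\bH_k~\ov\bG_k]$. A \emph{model} $\cM$ consists of $\bQ$ and of a sequence $(\bH_k,\bG_k)$ with some period $p$, such that $\Lam_p$ has full column rank. Infima over $\cM$ are taken at fixed $P$ and $q$, over all periods and measurement dimensions.

\subsection{Admissible filters and efficiency}

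A \emph{filter of order $m$} is a recursion:
\begin{equation}\label{filter}
\bxi_k=\phi_k(\bxi_{k-1},\y_k)\in\R^m,\qquad\wh\x_k=\psi_k(\bxi_k),
\end{equation}
where $\bxi_0$ is fixed and the maps $\phi_k,\psi_k$ are continuous. These maps may depend arbitrarily on $k$, $\cM$ and $\mu$, so that precomputed gains are not counted in the order. The entries of $\bxi_k$ are called registers.

The filter is \emph{admissible} if there is a time $k_0\geq p$ such that, for all $k\geq k_0$ and all $\ov\y_k,\x,\bb$:
\begin{equation}\label{adm}
\wh\x_k(\ov\y_k+\ov\bH_k\x+\ov\bG_k\bb)=\wh\x_k(\ov\y_k)+\x.
\end{equation}
For a linear filter, (\ref{adm}) is (\ref{LC}). For $k\geq k_0$, the MSE $J_k=E[|\wh\x_k-\x_k|^2]$ does not depend on $(\x_1,\bb)$. Let $J_k^b$ be the minimum MSE of a linear filter of any order subject to (\ref{LC}). For $m\geq P$, we define:
\begin{equation}
e_m(\cM,\mu)=\sup\ \liminf_{k\to\infty}J_k^b/J_k,
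\end{equation}
where the supremum is over the admissible filters of order $m$.

\section{Background on linear filters}

\subsection{MSE of a linearly constrained filter}

Let $\bX_{k,l}=\sum_{j=l+1}^k\bL_{k,j}\bH_j$. Under (\ref{LC}):
\[
\wt\x_k-\x_k=\sum_{j=1}^k\bL_{k,j}\bv_j-\sum_{j=2}^{k}(\bI-\bX_{k,j-1})\bw_{j-1},
\]
so that the MSE of $\wt\x_k$ is:
\begin{equation}\label{mse}
\wt J_k=\sum_{j=1}^k\|\bL_{k,j}\|_F^2+\mu^2\sum_{j=2}^k\|(\bI-\bX_{k,j-1})\bQ^{\frac12}\|_F^2.
\end{equation}

\subsection{Minimum MSE without order limitation}

Let $\check\x_t$ be the $\x$-part of the least squares estimate of $(\x,\bb)$ computed from the $t$-th period alone, as if the state were constant. It satisfies (\ref{LC}). If $\mu=0$, the $\check\x_t$ are i.i.d., with a covariance matrix $\mathbf C$. Since $\Lam_k^T\Lam_k/k\to\Lam_p^T\Lam_p/p$, we then have:
\begin{equation}\label{bench1}
kJ_k^b\to p\tr\mathbf C.
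\end{equation}

For $\mu>0$, let $\bS=\frac1p\sum_{k=1}^p\bH_k^T\bH_k$, and let $\Sig\succ\bo$ solve $\Sig\bS\Sig=\bQ$. The classical slow-drift bound (see \cite{LG}) reads:
\begin{equation}\label{bench2}
\liminf_{k\to\infty}J_k^b\geq\mu\tr\Sig-o(\mu),\qquad\mu\to0.
\end{equation}
Indeed, $J_k^b\geq\tr\bP_k$, where $\bP_k$ is the error covariance of the best distortionless filter for known $\bb$. One has $\bP_p\succeq(p\bS)^{-1}$ and the order-preserving recursion:
\[
\bP_k=\big((\bP_{k-1}+\mu^2\bQ)^{-1}+\bH_k^T\bH_k\big)^{-1}.
\]
Fix $0<t<1$. Over one period, this recursion sends $t\mu\Sig$ to $t\mu\Sig+p\mu^2(1-t^2)\bQ+O(\mu^3)$, through intermediate values $t\mu\Sig+O(\mu^2)$. Hence, for small $\mu$, $\bP_k\succeq t\mu\Sig$ at the end of each period, and $\tr\bP_k\geq t\mu\tr\Sig-O(\mu^2)$ for all $k\geq p$. Letting $t\to1$ gives (\ref{bench2}).

\section{Linearly constrained filters of limited order}

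\subsection{From continuous filters to linear filters}

An admissible filter of order $m$ must forget, at each step, all but $m-P$ directions of $\bb$. It is then insensitive to jumps of $\bb$ in the forgotten directions, which amounts to additional linear constraints.

\begin{prop}\label{P1}
Consider an admissible filter of order $m$, a horizon $K\geq k_0$ and weights $\lambda_{k_0},\ldots,\lambda_K\geq0$. There exist subspaces $\cK_l\subset\R^q$ of codimension at most $m-P$, and linear estimators $\wt\x_k$, $k_0\leq k\leq K$, which satisfy (\ref{LC}),
\begin{equation}\label{jump}
\sum_{j=l+1}^k\bL_{k,j}\bG_j\bc=\bo,\quad\bc\in\cK_l,\ k_0\leq l\leq k,
\end{equation}
and $\sum_k\lambda_k\wt J_k\leq\sum_k\lambda_kJ_k$. In particular, $e_m\leq1$.
\end{prop}

The proof combines three known devices: Nerode equivalence \cite{Ner}, the Borsuk--Ulam theorem as used for nonlinear widths \cite{DHM}, and Gaussian conditioning on adaptively chosen linear observations \cite{TWW}.

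\begin{pf}
\emph{Forgotten directions.} For $l\geq k_0$, write $\ov\y_l\sim\ov\y_l'$ if the two records, followed by any common continuation, produce the same estimates at all times $k\geq l$. This equivalence relation is closed, and it holds whenever the two records lead to the same $\bxi_l$. It is preserved by appending a common measurement. By (\ref{adm}), it is also preserved by adding a common vector $\Lam_l\bth$, $\bth\in\R^{P+q}$. Therefore:
\[
\cS(\ov\y_l)=\{\bth:\ \ov\y_l+\Lam_l\bth\sim\ov\y_l\}
\]
is a closed additive subgroup of $\R^{P+q}$. It is unchanged if $\ov\y_l$ is replaced with an equivalent record or with any $\ov\y_l+\Lam_l\bth$.

By (\ref{adm}), the elements of $\cS$ have a zero $\x$-part. Thus the largest linear subspace in $\cS$ has the form $\cS_0=\{\bo\}\times\cK_l(\ov\y_l)$. The origin is isolated in $\cS\cap\cS_0^\perp$. Otherwise, a limit direction of nonzero elements tending to $\bo$ would span a line contained in $\cS\cap\cS_0^\perp$.

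Suppose that $\dim\cS_0^\perp>m$. By the Borsuk--Ulam theorem, a continuous map from a sphere of $\R^{m+1}$ to $\R^m$ takes the same value at two antipodal points. Hence there are vectors $\bth\in\cS_0^\perp$ of any positive norm with $\bxi_l(\ov\y_l+\Lam_l\bth)=\bxi_l(\ov\y_l-\Lam_l\bth)$. Then $2\bth\in\cS$, a contradiction. So $\cK_l(\ov\y_l)$ has codimension at most $m-P$.

The set $\{(\ov\y_l,\bc):\bc\in\cK_l(\ov\y_l)\}$ is closed. The distance from any fixed vector to $\cK_l(\ov\y_l)$ is therefore lower semicontinuous in $\ov\y_l$, and the orthogonal projector on $\cK_l(\ov\y_l)$ is measurable.

\emph{Insensitivity to jumps.} Given subspaces $\cK=(\cK_l)$, let $\cU_k$ be the linear space of the records $\ov\bs_k$ of the form:
\[
\bs_j=\bH_j\x+\bG_j\bb_j,\quad\bb_j=\bb+\sum_{k_0\leq l<j}\bc_l,\quad\bc_l\in\cK_l.
\]
Together, (\ref{LC}) and (\ref{jump}) state that $\wt\x_k(\ov\bs_k)=\x$ for all such records. Now take $\cK_l=\cK_l(\ov\y_l)$. Then:
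\[
\ov\y_k+\ov\bs_k\sim\ov\y_k+\ov\bH_k\x+\ov\bG_k\bb_k.
\]
This is an equality for $k=k_0$. To pass from $k$ to $k+1$, add $\ov\bG_k\bc_k$ to the right-hand side, which does not change its class, and append $\y_{k+1}+\bs_{k+1}$ to both sides. It follows that:
\begin{equation}\label{leaf}
\begin{aligned}
\wh\x_k(\ov\y_k+\ov\bs_k)&=\wh\x_k(\ov\y_k)+\x,\\
\cK_k(\ov\y_k+\ov\bs_k)&=\cK_k(\ov\y_k).
\end{aligned}
\end{equation}
In particular $\ov\bs_k$ determines $\x$, so that (\ref{LC}) and (\ref{jump}) are compatible. Let $\wt\x_k$ be given by the unique minimizer of (\ref{mse}) under these constraints, and let $\wt J_k(\cK)$ be the minimum. Let $\br_k$ be the orthogonal projection of $\ov\y_k$ on $\cU_k^\perp$, and $\cF_k=\sigma(\br_{k_0},\ldots,\br_k)$.

\emph{Comparison of the MSEs.} We may take $\x_1=\bo$ and $\bb=\bo$. Suppose first that the subspaces are deterministic. Adding a linear function of $\br_k$ to $\wt\x_k$ preserves the constraints, so by optimality $\wt\x_k-\x_k$ is uncorrelated with $\br_k$. Each $\br_l$, $l\leq k$, is a linear function of $\br_k$, because truncation maps $\cU_k$ into $\cU_l$. Thus the Gaussian vector $\wt\x_k-\x_k$ is independent of $\cF_k$, and:
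\begin{equation}\label{cond}
\begin{aligned}
E[\wt\x_k-\x_k\mid\cF_k]&=\bo,\\
E[|\wt\x_k-\x_k|^2\mid\cF_k]&=\wt J_k(\cK).
\end{aligned}
\end{equation}
For the actual subspaces, $\cU_{k_0}$ is deterministic, and (\ref{leaf}) gives $\cK_l(\ov\y_l)=\cK_l(\br_l)$. Hence $\cK_{k_0},\ldots,\cK_{k-1}$ are $\cF_{k-1}$-measurable and, given $\cF_{k-1}$, $\br_k$ is a known linear function of the noises. By induction on $k$, the conditional law of the noises given $\cF_k$ is the Gaussian law obtained by treating the realized subspaces as deterministic. So (\ref{cond}) still holds.

Finally, by (\ref{leaf}), $\wh\x_k-\wt\x_k=\wh\x_k(\br_k)-\wt\x_k(\br_k)$, which is $\cF_k$-measurable. Therefore $J_k\geq E[\wt J_k(\cK)]$. It remains to choose a realization of $\cK$ for which $\sum_k\lambda_k\wt J_k(\cK)$ does not exceed its mean. \qed
\end{pf}

\subsection{The case of order $P$}

If $m=P$, then $\cK_l=\R^q$, and (\ref{jump}) becomes $\bL_{k,j}\bG_j=\bo$ for all $j>k_0$. These are the constraints $\mathcal C_j^1$ of \cite[\S4]{CV}, with $\mathbf\Delta_j$ a basis of the range of $\bG_j$ and $\mathbf T_j=\bo$. Consequently, no admissible filter of order $P$ has, at any time $k\geq k_0$, a smaller MSE than the LCKF started at time $k_0$ from the best solution of (\ref{LC}). Within our class, any improvement requires more memory.

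\subsection{Least favorable regressors}

By (\ref{jump}), the matrices $\sum_{j>l}\bL_{k,j}\bG_j$ have rank at most $m-P$. We now design scalar measurements for which such a rank condition is as costly as possible. We need a preliminary inequality.

\begin{lem}\label{L1}
For any $d\geq1$ and $\eta>0$, there are a power of two $\tau_*\geq d$ and a constant $C_0>0$ with the following property. Let $\tau\geq\tau_*$ be an integer, and let $\pi$ be a polynomial of degree less than $d$ with $\int_0^1\pi^2=1$. If real numbers $f_j,F_j$, $1\leq j\leq\tau$, satisfy $F_j-F_{j-1}=\pi(j/\tau)f_j/\tau$ for $j\geq2$, then:
\[
|\langle f\rangle|\leq\eta\langle f^2\rangle^{1/2}+C_0\langle|F|\rangle.
\]
\end{lem}

\begin{pf}
Given $\pi$, cut off $1/\pi$ near $0$, $1$ and the zeros of $\pi$. This yields a Lipschitz function $\varphi$ with compact support in $(0,1)$ and $\int_0^1(1-\pi\varphi)^2<\eta^2/2$. The same $\varphi$ serves all nearby polynomials, so by compactness finitely many $\varphi$ serve all $\pi$. Let $C_0$ bound their Lipschitz constants, and write $\pi_j,\varphi_j$ for the values at $j/\tau$.

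For $\tau$ large enough, uniformly in $\pi$, we have $\varphi_1=\varphi_\tau=0$ and $\langle(1-\pi_j\varphi_j)^2\rangle\leq\eta^2$. The latter gives $|\langle f_j(1-\pi_j\varphi_j)\rangle|\leq\eta\langle f^2\rangle^{1/2}$. Summation by parts gives:
\[
|\langle f_j\pi_j\varphi_j\rangle|=\Big|\sum_{j=1}^{\tau-1}F_j(\varphi_j-\varphi_{j+1})\Big|\leq C_0\langle|F|\rangle.
\]
Adding the two bounds proves the claim. \qed
\end{pf}

Fix $d\geq1$ and $\epsilon>0$. Apply Lemma \ref{L1} with $\eta=\epsilon/(4P)$, and choose an integer $M$ with $\sqrt M\geq20Pd^2C_0/\epsilon$. Set $n_i=\tau_*2^{iM}$ for $0\leq i\leq P+1$, and $n=n_{P+1}$. For $1\leq k\leq n$, define:
\begin{equation}\label{reg}
\begin{aligned}
\bh_k&=(h_k^1,\ldots,h_k^P)^T,\quad h_k^i=(-1)^{\lfloor2(k-1)/n_i\rfloor},\\
\bg_k&=\big(1,k/n,\ldots,(k/n)^{d-1}\big)^T.
\end{aligned}
\end{equation}
Thus $h^i$ is a square wave of period $n_i$. Nulling $\bg_k$ amounts to a null at frequency zero with $d-1$ derivative constraints.

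\begin{prop}\label{P2}
There is a constant $C=C(P,d,\epsilon)$ with the following property. Let $\cK$ be a subspace of $\R^d$, let $0\leq r<\dim\cK$, and let $\bu_1,\ldots,\bu_n\in\R^P$. Let $\bE_1,\ldots,\bE_n:\cK\to\R^P$ be linear maps such that:
\[
(\bE_k-\bE_{k-1})\bc=\bu_k\bg_k^T\bc,\qquad\bc\in\cK,\ 2\leq k\leq n.
\]
If each $\bE_k$ is within $\gamma$, in operator norm, of a map of rank at most $r$, then, with $\rho^2=\langle|\bu_k|^2\rangle$:
\begin{equation}\label{key}
\Big|\sum_{k=1}^n\bh_k^T\bu_k\Big|\leq(\sqrt r+\epsilon)\,n\rho+C\gamma.
\end{equation}
\end{prop}

Without the rank condition, the best factor would be $\sqrt P$. The idea of the proof is that a singular value of $\bE_k$ can be of intermediate size at a few time scales only. At the other scales, the local mean of $\bu$ around $k$ lies close to one and the same subspace of dimension at most $r$.

\begin{pf}
Let $\wt\bE_k$ be the approximating maps and $\cV_k$ their ranges. Identify $\bc\in\cK$ with the polynomial $c$ of degree less than $d$ such that $c(k)=\bg_k^T\bc$. A \emph{block} of length $\tau$, a power of two, is a set $\cI=\{a+1,\ldots,a+\tau\}\subset\{1,\ldots,n\}$ where $\tau$ divides $a$. We attach to it a Euclidean norm on $\cK$ and a local energy:
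\[
|\bc|_\cI^2=\tau\int_a^{a+\tau}c(t)^2dt,\qquad\rho_\cI^2=\frac1\tau\sum_{j\in\cI}|\bu_j|^2.
\]
An expansion in Legendre polynomials gives $|c(j)|\leq d|\bc|_\cI/\tau$ for $j\in\cI$. Let $C_1=C_1(n,d)$ be such that $|\bc|\leq C_1|\bc|_\cI$ for all blocks. For the operator norm induced by $|\cdot|_\cI$, we obtain:
\begin{equation}\label{near}
\|\bE_l-\wt\bE_k\|_\cI\leq\beta_\cI:=d\rho_\cI+C_1\gamma,\qquad k,l\in\cI.
\end{equation}
Let $\beta=d\rho+C_1\gamma$, which we may assume positive. The mean of $\beta_\cI^2$ over the blocks of a given length is at most $\beta^2$.

\emph{Choice of the scales.} Let $\Theta=\beta\sqrt M$. Let $\omega_\tau(l)$ be the sum of those singular values of $\bE_l$ which do not exceed $\Theta$, computed for the norm of the block of length $\tau$ containing $l$. When $\tau$ is halved, this norm is multiplied by at most $1/\sqrt2$. By the min-max principle, each singular value is then multiplied by at least $\sqrt2$. Summing at most $d$ geometric series:
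\[
\sum_\tau\omega_\tau(l)\leq\frac{d\,\Theta}{1-2^{-1/2}}\leq4d\,\Theta.
\]
For each $0\leq i\leq P$, there are $M$ powers of two in $[n_i,n_{i+1})$. One of them, denoted $\tau_i$, therefore satisfies:
\begin{equation}\label{good}
\frac1n\sum_{l=1}^n\omega_{\tau_i}(l)\leq\frac{4d\,\Theta}M=\frac{4d\beta}{\sqrt M}.
\end{equation}

\emph{Local means.} Let $\cI$ be the block of length $\tau=\tau_i$ containing $k$, and let $\bu_k^{(i)}$ be the mean of $\bu$ over $\cI$. As $r<\dim\cK$, there is $\bc\in\ker\wt\bE_k$ with $|\bc|_\cI=1$. Let $\z$ be any unit vector orthogonal to $\cV_k$.

For $l\in\cI$, let $\sigma_\alpha$ be the singular values of $\bE_l$ for $|\cdot|_\cI$, and let $z_\alpha,c_\alpha$ be the coordinates of $\z,\bc$ on the singular vectors. Since $\z^T\wt\bE_k=\bo$ and $\wt\bE_k\bc=\bo$, (\ref{near}) shows that $\sum\sigma_\alpha^2z_\alpha^2$ and $\sum\sigma_\alpha^2c_\alpha^2$ are at most $\beta_\cI^2$. Separating the $\sigma_\alpha\leq\Theta$ from the others:
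\[
|\z^T\bE_l\bc|=\Big|\sum_\alpha\sigma_\alpha z_\alpha c_\alpha\Big|\leq\omega_\tau(l)+\beta_\cI^2/\Theta.
\]
Apply Lemma \ref{L1} with $\pi(t)=\tau c(a+\tau t)$, $f_j=\z^T\bu_{a+j}$ and $F_j=\z^T\bE_{a+j}\bc$, and maximize over $\z$:
\[
\dist(\bu_k^{(i)},\cV_k)\leq\eta\rho_\cI+C_0\Big(\frac{\beta_\cI^2}\Theta+\frac1\tau\sum_{l\in\cI}\omega_\tau(l)\Big).
\]
(This is trivial if $\cV_k=\R^P$.) Averaging over $k$ and using (\ref{good}):
\begin{equation}\label{close}
\langle\dist(\bu_k^{(i)},\cV_k)\rangle\leq\delta:=\eta\rho+5dC_0\beta/\sqrt M.
\end{equation}

\emph{Sum over the square waves.} Let $\ba_k^i=\bu_k^{(i-1)}-\bu_k^{(i)}$, $1\leq i\leq P$. Block means are nested orthogonal projections, hence $\sum_i\langle|\ba_k^i|^2\rangle\leq\rho^2$. The wave $h^i$ is constant on the blocks of length $\tau_{i-1}$ and has zero mean on those of length $\tau_i$. Thus:
\[
\langle\bh_k^T\bu_k\rangle=\sum_{i=1}^P\langle h_k^i\,\be_i^T\ba_k^i\rangle.
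\]
If $\mathbf\Pi_k$ is the orthogonal projector on $\cV_k$, then $\sum_i|\mathbf\Pi_k\be_i|^2\leq r$ and:
\[
|\be_i^T\ba_k^i|\leq|\mathbf\Pi_k\be_i|\,|\ba_k^i|+\dist(\ba_k^i,\cV_k).
\]
The Cauchy--Schwarz inequality and (\ref{close}) yield $|\langle\bh_k^T\bu_k\rangle|\leq\sqrt r\rho+2P\delta$. By the choice of $\eta$ and $M$, $2P\delta\leq\epsilon\rho+\epsilon C_1\gamma$. This is (\ref{key}) with $C=n\epsilon C_1$. \qed
\end{pf}

We extend (\ref{reg}) to all $k\geq1$ by $\bh_{k+n}=-\bh_k$ and $\bg_{k+n}=\bg_k$. Then Proposition \ref{P2} applies on each \emph{segment} $\{an+1,\ldots,an+n\}$, $a\geq0$, and over the period $p=2n$:
\begin{equation}\label{orth}
\sum_{k=1}^p\bh_k\bh_k^T=p\bI,\quad\sum_{k=1}^p\bh_k\bg_k^T=\bo,\quad\sum_{k=1}^p\bg_k\bg_k^T\succ\bo.
\end{equation}

\section{Deterministic parameters estimation}

In this section $\mu=0$ and $m=P+s$.

\subsection{A recursive LCMVE of order $P+s$}

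Let $\cM$ be any model and $1\leq s\leq P$. A coordinate of $\check\x_t$ is a weighted sum of the measurements of period $t$, so one register suffices to accumulate it. During the first period, the $P$ output registers accumulate $\check\x_1$. During each later period, the $s$ spare registers accumulate $s$ coordinates of $\check\x_t$, selected cyclically. At the end of the period, each corresponding output register is updated to the running mean of the values computed for its coordinate.

This linear filter is admissible with $k_0=p$. By time $k$, each output register has averaged $(s/P)(k/p)+O(1)$ independent values. Hence $kJ_k\to(P/s)\,p\tr\mathbf C$, and by (\ref{bench1}):
\begin{equation}\label{ach1}
e_{P+s}(\cM,0)\geq s/P.
\end{equation}

\subsection{The matching bound}

Let $0\leq s<q$. Take $d=q$ and the scalar measurements $\bH_k=\bh_k^T$, $\bG_k=\bg_k^T$. By (\ref{orth}), this defines a model with $kJ_k^b\to P$.

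Given an admissible filter of order $P+s$, apply Proposition \ref{P1} with all the weight at time $k$, and write $\bu_j=\bL_{k,j}\in\R^P$. Then $\sum_j|\bu_j|^2\leq J_k$, and the trace of the first constraint in (\ref{LC}) gives $\sum_j\bh_j^T\bu_j=P$. By (\ref{jump}), the matrices $\bE_l=-\sum_{j=l+1}^k\bu_j\bg_j^T$ have rank at most $s$ for $l\geq k_0$.

We use (\ref{key}), with $\cK=\R^q$, $r=s$ and $\gamma=0$, on every segment contained in $[k_0,k]$. At most $k_0+2n$ indices are left out, so the Cauchy--Schwarz inequality gives:
\[
P\leq\Big((\sqrt s+\epsilon)\sqrt k+\sqrt{P(k_0+2n)}\Big)\sqrt{J_k}.
\]
Therefore $e_{P+s}(\cM,0)\leq(\sqrt s+\epsilon)^2/P$ on this model. Since $\epsilon$ is arbitrary, and since $e_m$ is nondecreasing in $m$ and at most $1$, this bound and (\ref{ach1}) prove:

\begin{thm}\label{T1}
For the models and admissible filters of Section 2, and for $P\leq m<P+q$:
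\[
\inf_\cM e_m(\cM,0)=\min\{1,(m-P)/P\}.
\]
The infimum is the same over models with scalar measurements.
\end{thm}

Since the augmented filter gives $e_{P+q}=1$, the least order which is asymptotically efficient on every model is $P+\min\{P,q\}$. If $q<P$, the last register raises the guaranteed efficiency from $(q-1)/P$ to $1$.

\section{Slowly drifting states}

In this section $\mu>0$ and $m=2P+r$. A filter of unlimited order eventually learns $\bb$, whereas it never finishes learning $\x_k$. To compete with it, a filter must also remember how $\bb$ leaks into the state estimate, which takes $P$ further registers.

\subsection{A linearly constrained filter of order $2P+r$}

Let $\cM$ be any model and $1\leq r\leq P$. Choose state coordinates in which $\bS=\bI$ and $\bQ=\operatorname{diag}(\sigma_i^2)$, so that $\Sig=\operatorname{diag}(\sigma_i)$. Note that $\Sig$ transforms as a covariance matrix under such a change. With sums over period $t$, let:
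\[
\z_t=\frac1p\sum_j\bH_j^T\y_j,\qquad\bD=\frac1p\sum_j\bH_j^T\bG_j.
\]
Then $\z_t=\x_{tp}+\bD\bb+\mathbf n_t+\mathbf d_t$. Here the $\mathbf n_t\sim\mathcal N(\bo,\bI/p)$ are i.i.d.\ and independent of the state. The term $\mathbf d_t$ is due to the drift within the period and has root mean square $O(\mu)$. Moreover, the vectors $\z_t-\check\x_t$ are i.i.d.\ with mean $\bD\bb$.

The filter has $r$ accumulators and two banks $\wh\z,\wh\ba\in\R^P$, and its output is $\wh\z-\wh\ba$. During the first period, the banks accumulate $\wh\z=\z_1$ and $\wh\ba=\z_1-\check\x_1$. The filter then runs in cycles of $P$ periods. In each period it accumulates $r$ coordinates of $\z_t$, selected cyclically, and for each of them it performs the update:
\[
\wh z_i\leftarrow(1-\alpha_i)\wh z_i+\alpha_iz_{t,i},\qquad\alpha_i=p\mu\sigma_i\sqrt{P/r}.
\]
We take $\mu$ small enough that $\alpha_i<1$. After each cycle whose index is a perfect square, one extra period is inserted. It serves to compute one coordinate of $\z_t-\check\x_t$, selected cyclically, and $\wh\ba$ holds the running means of these values.

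Adding $\ov\bH_k\x+\ov\bG_k\bb$ to the data adds $\x+\bD\bb$ to $\wh\z$ and $\bD\bb$ to $\wh\ba$. So the filter is admissible with $k_0=p$. Also, $\wh\ba\to\bD\bb$ in mean square.

Since $\wh z_i$ is a convex combination of the $z_{t,i}$, removing the terms $\mathbf d_t$ changes it by $O(\mu)$ in root mean square. Once they are removed, the coordinates of $\wh\z-\x_k-\bD\bb$ are independent and centered. Each is updated $r$ times per cycle, so over a cycle its variance $V$ becomes:
\[
(1-\alpha_i)^{2r}V+\big(Pp\mu^2\sigma_i^2+r\alpha_i^2/p\big)(1+O(\mu)).
\]
The fixed point is $\mu\sigma_i\sqrt{P/r}+O(\mu^2)$, and near it the variance changes by $O(\mu^2)$ within a cycle. An extra period adds $O(\mu^2)$, and these additions do not accumulate because their spacing tends to infinity.

Thus, for all large $k$, the error covariance of the filter is $\mu\sqrt{P/r}\,\Sig+o(\mu)$. This also holds in the original coordinates. With (\ref{bench2}), we obtain, for every $q$:
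\begin{equation}\label{ach2}
\liminf_{\mu\to0^+}e_{2P+r}(\cM,\mu)\geq\sqrt{r/P}.
\end{equation}
As the filter is linear, the case $r=P$ also shows that:
\begin{equation}\label{bench3}
\limsup_{k\to\infty}J_k^b\leq\mu\tr\Sig+o(\mu).
\end{equation}

\subsection{The matching bound}

Let $q\geq3P$, $0\leq r<P$ and $d=q-P$. For $\nu>0$, let $\cM_\nu$ be defined by $\bQ=\bI$ and:
\[
\bH_k=\begin{bmatrix}\bh_k^T\\ \bo\end{bmatrix},\qquad
\bG_k=\begin{bmatrix}\bh_k^T&\bg_k^T\\ \nu\bI&\bo\end{bmatrix}.
\]
The first $P$ nuisance parameters imitate the state, and are separated from it only by a weak auxiliary measurement. By (\ref{orth}), $\cM_\nu$ is a model with $\bS=\Sig=\bI$.

Fix $0<\kappa<P^{3/2}/(\sqrt r+\epsilon)$. We claim that there is $\nu_0>0$ such that, for $0<\nu,\mu<\nu_0$, every admissible filter of order $2P+r$ satisfies:
\begin{equation}\label{claim}
\limsup_{k\to\infty}J_k\geq\kappa\mu.
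\end{equation}
Suppose not. Then there are a sequence $(\nu,\mu)\to(0,0)$ and corresponding filters with $J_k\leq\kappa\mu$ for all large $k$. Fix $T>0$. Below, $O(\cdot)$ and $o(\cdot)$ refer to this sequence, with $T$ and the regressors fixed.

\emph{Choice of two linear estimators.} Let $N=n\lceil T/(n\mu)\rceil$, so that $\mu N\to T$, and let $R=\lceil1/\nu\rceil$. Let $t_i=t_0+iN$, where $t_0\geq k_0$ is a multiple of $n$ beyond which $J_k\leq\kappa\mu$. Apply Proposition \ref{P1} with weight $1/R$ at each of $t_1,\ldots,t_R$ and weight $R^{-1/2}$ at $k'=t_{R+1}$. Let $J_i'$ be the contribution of the indices $t_{i-1}<j\leq t_i$ to the expression (\ref{mse}) of $\wt J_{k'}$. Then $\wt J_{k'}=O(\mu\sqrt R)$ and:
\[
\frac1R\sum_{i=1}^R\big(\wt J_{t_i}+\sqrt R\,J_i'\big)\leq(1+R^{-1/2})\kappa\mu.
\]
Hence there is a time $k=t_i$ for which:
\begin{equation}\label{two}
\wt J_k\leq(\kappa+o(1))\mu,\qquad J_i'=o(\mu).
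\end{equation}
Write $\bL_{k,j}=[\bu_j~\mathbf U_j]$ with $\bu_j\in\R^P$, and $\bX_l=\bX_{k,l}=\sum_{j>l}\bu_j\bh_j^T$. Then $\sum_{j>l}\bL_{k,j}\bG_j=[\bA_l~\bB_l]$, where:
\[
\bA_l=\bX_l+\nu\sum_{j>l}\mathbf U_j,\qquad\bB_l=\sum_{j>l}\bu_j\bg_j^T.
\]
Primes denote the same quantities for the estimator at time $k'$.

\emph{The later estimator occupies $P$ registers.} The following bounds are uniform over the window $k-N\leq l\leq k$. By (\ref{mse}) and the Cauchy--Schwarz inequality, $\bX_l=O(1)$, $\bA_l=O(1)$ and:
\[
\|\bA_l'-\bX_l'\|\leq\nu\big((R+1)N\wt J_{k'}\big)^{1/2}=O(\nu R^{3/4})=o(1).
\]
Over the window, $\bX_l'$ varies by at most $(PNJ_i')^{1/2}=o(1)$. At some point of the window, $\|\bI-\bX_l'\|_F^2\leq J_i'/(\mu^2N)=o(1)$. Therefore $\bA_l'=\bI+o(1)$. Now, by (\ref{jump}), the matrix
\[
\begin{bmatrix}\bA_l&\bB_l\\ \bA_l'&\bB_l'\end{bmatrix}
\]
vanishes on $\cK_l$, and so has rank at most $P+r$. Its Schur complement thus satisfies:
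\begin{equation}\label{schur}
\operatorname{rank}\big(\bB_l-\bA_l(\bA_l')^{-1}\bB_l'\big)\leq r.
\end{equation}

\emph{The remaining $r$ registers.} Let $l_a=k-N+an$, $0\leq a\leq N/n$. On the segment $l_{a-1}<l\leq l_a$, let $\cK=\ker\bB_{l_a}'$, whose dimension is at least $d-P>r$. On $\cK$, the norm of $\bB_l'$ is at most $\sqrt d\sum_j|\bu_j'|$, the sum being over the segment. By (\ref{schur}), Proposition \ref{P2} applies to the restrictions $\bE_l$ of $-\bB_l$ to $\cK$, with $\gamma=\gamma_a=O(\sum_j|\bu_j'|)$. Note that:
\[
\sum_a\gamma_a=O\big((NJ_i')^{1/2}\big)=o(1).
\]
Let $\zeta_l=\tr(\bI-\bX_l)$, so that $\zeta_k=P$, $\zeta_l=O(1)$ and $\zeta_l-\zeta_{l-1}=\bh_l^T\bu_l$. Let $\rho_a$ and $\ov\zeta_a$ be the root mean squares of $|\bu_j|$ and of $\zeta_{j-1}$ over the $a$-th segment. Then (\ref{key}) reads:
\begin{equation}\label{step}
\Delta_a:=|\zeta_{l_a}-\zeta_{l_{a-1}}|\leq(\sqrt r+\epsilon)\,n\rho_a+C\gamma_a.
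\end{equation}
On the other hand, $\|\bI-\bX_l\|_F^2\geq\zeta_l^2/P$, so (\ref{mse}) gives:
\[
\wt J_k\geq\sum_an\big(\rho_a^2+\mu^2\ov\zeta_a^{\,2}/P\big).
\]
With (\ref{two}), this implies $\sum_a\Delta_a=O(1)$ and:
\begin{equation}\label{energy}
\begin{aligned}
2\sum_an\rho_a\ov\zeta_a&\leq\sqrt P\,\kappa+o(1),\\
\min_a\ov\zeta_a^{\,2}&\leq P\kappa/T+o(1).
\end{aligned}
\end{equation}
Since $|\bu_j|=O(\sqrt\mu)$, both $|\zeta_{l_a}|$ and $|\zeta_{l_{a-1}}|$ equal $\ov\zeta_a+O(\sqrt\mu)$. We sum the increments of $\zeta_{l_a}^2$ from the segment achieving the minimum in (\ref{energy}) up to time $k$. Using (\ref{step}) and (\ref{energy}):
\begin{align*}
P^2-P\kappa/T&\leq2\sum_a\ov\zeta_a\Delta_a+o(1)\\
&\leq(\sqrt r+\epsilon)\sqrt P\,\kappa+o(1).
\end{align*}
For $T$ large enough, this contradicts the choice of $\kappa$, which proves (\ref{claim}).

By (\ref{bench3}) and (\ref{claim}), $\limsup_{\mu\to0^+}e_{2P+r}(\cM_\nu,\mu)\leq P/\kappa$ for any fixed $\nu<\nu_0$. The ratio $P/\kappa$ can be made arbitrarily close to $\sqrt{r/P}$. Orders below $2P$ are covered by the case $r=0$, since $e_m$ is nondecreasing in $m$. Together with (\ref{ach2}), this proves:

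\begin{thm}\label{T2}
For the models and admissible filters of Section 2, and for $q\geq3P$ and $m\geq P$:
\[
\inf_\cM\liminf_{\mu\to0^+}e_m(\cM,\mu)=\min\Big\{1,\sqrt{(m-2P)_+/P}\Big\}.
\]
The same holds with $\limsup$ in place of $\liminf$. The inequality $\geq$ holds for every $q$.
\end{thm}

\section{Two illustrative examples}

The period of (\ref{reg}) is very long, and we have not estimated it. A loss of the same form, up to a factor $2$, already occurs with period $2$. Consider a chopped measurement of a constant state with an unknown offset ($q=P$, $\mu=0$):
\[
\y_k=(-1)^k\x+\bb+\bv_k.
\]
Here $kJ_k^b\to P$, whereas the LCKF is forced to use a zero gain after its initialization. For $2s\leq P$, the efficiency is exactly $e_{P+s}=2s/P$.

Indeed, by (\ref{jump}), each $\bL_{k,j}$ with $j>k_0$ is the difference of two matrices of rank at most $s$. Thus:
\[
P=\sum_j(-1)^j\tr\bL_{k,j}\leq\big(\sqrt{2sk}+\sqrt{Pk_0}\big)\sqrt{J_k},
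\]
which gives $e_{P+s}\leq2s/P$. Conversely, let the spare registers store $s$ coordinates of $\y_k$, selected cyclically, so that consecutive selections are disjoint. Differencing with $\y_{k+1}$ yields $s$ offset-free estimates of coordinates of $\x$ per step. They are all independent and of variance $1/2$, and their running means attain $2s/P$.

The second example shows that slow drift is needed in Theorem \ref{T2}. Let $\bH_k=\bQ=\bI$ and $p=q+1$, with $\bG_k=\be_1\be_k^T$ for $1\leq k\leq q$ and $\bG_{q+1}=\bo$. If $\wh\bb_k$ is the mean of the least squares estimates of $\bb$ from the completed periods, then $\y_k-\bG_k\wh\bb_k$ satisfies (\ref{LC}), which shows that $\limsup_kJ_k^b\leq P$.

Let $m<P+q$ and $l\geq k_0$, and apply Proposition \ref{P1} with unit weights at $l+1,\ldots,l+p$. Take $\bc\neq\bo$ in $\cK_l$, and the first $k>l$ with $\bG_k\bc\neq\bo$. Then (\ref{jump}) forces $\bL_{k,k}\be_1=\bo$, and (\ref{mse}) gives $\wt J_k\geq\mu^2$. Hence $J_{l+1}+\cdots+J_{l+p}\geq\mu^2$ and:
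\[
e_m(\cM,\mu)\leq P(q+1)/\mu^2.
\]
No positive efficiency can therefore be guaranteed below order $P+q$ uniformly in the drift.

\section{Conclusion}

For periodic Gaussian models and continuous filters which meet the constraints exactly, a suitably initialized LCKF is the best filter of its order. We have determined what each additional register is worth in the worst case, for a constant state and, when $q\geq3P$, for a slowly drifting one. Full asymptotic efficiency on every model takes order $P+\min\{P,q\}$ in the first case and order $3P$ in the second, and nonlinear processing does not lower these orders. The exact slow-drift curve for $q<3P$ remains open, as does the case where the constraints are only required to hold approximately.

\end{document}
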